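\documentclass[11pt,a4paper,DIV=12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Aut}{Aut}
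\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\tr}{tr}

\title{Detection thresholds for the latent variable of exchangeable random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In the Aldous--Hoover representation of an exchangeable random $k$-uniform
  hypergraph, the hyperedges are independent given a latent variable, which has
  one coordinate for each set of fewer than $k$ vertices. We fix such a model,
  without global source of randomness and different from the
  Erd\H{o}s--R\'enyi model. We restrict it to $n$ vertices and thin it
  independently to density $p$. We ask when the result can be distinguished
  from the Erd\H{o}s--R\'enyi hypergraph of the same density. There is an
  exponent $\theta$, given by an explicit maximum over finite hypergraphs, such
  that the total variation distance tends to $0$ if $pn^{\theta}\to0$ and to
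  $1$ if $pn^{\theta}\to\infty$. The maximum is attained on at most $2k^{2}$
  vertices, so that only finitely many exponents occur for each $k$. For $k=3$,
  they are exactly $5/2$, $2$, $3/2$, $4/3$, $5/4$ and $1$. We also find the
  order of the relative entropy for $p=n^{-a}$, $0<a<\theta$, except for at most
  $k-1$ values of $a$. When $pn^{\theta}$ is constant, either the two laws are
  asymptotically singular for large values of the constant, or their distance
  converges to that of two explicit Poisson vectors. The layered model of
  Decreusefond and Vuong, with a latent graph of fixed density, has $\theta=2$
  and is of the second kind.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Aldous--Hoover theorem \cite{aldous,hoover,austin} describes an infinite
exchangeable random $k$-uniform hypergraph through independent uniform random
variables, called sources, indexed by sets of vertices. The sources of the sets
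of fewer than $k$ vertices form a latent variable $Z$, given which the
hyperedges are independent. For graphs, apart from a global source, $Z$ only
assigns a type to each vertex. From $k=3$ on, it also assigns a type to each
pair. The basic example is the hypergraph of the triangles of a random graph.
Decreusefond and Vuong \cite{dv} developed a Malliavin calculus conditionally
on $Z$. They applied it to the layered model $\mathbb{T}^{(3)}(n,q,p)$, in which
each triangle of a latent graph $\mathbb{G}(n,q)$ is kept with probability $p$.
Their bounds measure the effect of the latent graph on the fluctuations of a
given subhypergraph count.

It is then natural to ask how sparse the hypergraph can be before the latent
variable ceases to have an effect on any statistic at all. We answer this
question for every $k$ and every Aldous--Hoover model which does not depend on
$n$ and has no global source. Given $Z$, a hyperedge $\alpha$ is present with
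probability $pW_{\alpha}$. Here $W_{\alpha}$ is a fixed bounded function of the
sources contained in $\alpha$, which has mean $1$ and is not constant. We compare
the law of this hypergraph on $n$ vertices with that of the
Erd\H{o}s--R\'enyi hypergraph $\mathbb{G}^{(k)}(n,p)$.

Call a finite hypergraph $H$ a $j$-witness if it is connected through
intersections of at least $j+1$ vertices, and if
$\prod_{\alpha\in H}(W_{\alpha}-1)$ has a nonzero conditional expectation given
the sources of the sets of at most $j$ vertices. With $v_{H}$ and $e_{H}$ the
numbers of vertices and hyperedges of $H$, set
\begin{equation*}
  \theta:=\sup\Bigl\{\frac{v_{H}-j}{e_{H}}\,:\ 0\le j\le k-1,\ H\text{ is a $j$-witness}\Bigr\}.
\end{equation*}
We prove that the total variation distance between the two laws tends to $0$ if
$pn^{\theta}\to0$, and to $1$ if $pn^{\theta}\to\infty$
(Theorem~\ref{thm:threshold}). The formula corresponds to a family of tests. One
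searches through all the discretised values of the sources of the sets of at
most $j$ vertices, and one counts copies of a part of $H$ in prescribed positions.
The search has an entropy of order $n^{j}$, which must be smaller than the order
$n^{v_{H}}p^{e_{H}}$ of the number of copies. The theorem says that no other test
improves on the best of these by more than a constant factor in $p$.

The supremum is attained by a hypergraph with at most $2k^{2}$ vertices
(Theorem~\ref{thm:finite}). Hence, although $W$ ranges over an infinite
dimensional set, $\theta$ takes finitely many values for each $k$. For $k=3$
there are exactly six,
\begin{equation*}
  \frac52,\qquad 2,\qquad \frac32,\qquad \frac43,\qquad \frac54,\qquad 1,
\end{equation*}
and we determine which one occurs for each $W$ (Theorem~\ref{thm:six}). Three of
them arise from the same latent graph $\mathbb{G}(n,1/2)$. A random sample of its
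triangles can be recognised at density $n^{-2}$. A sample of the triples which
span zero or three edges requires $n^{-4/3}$, and a sample of those which span an
odd number of edges requires $n^{-1}$.

Above the threshold, the witnesses also give the order of the relative entropy
for $p=n^{-a}$, outside of at most $k-1$ values of $a$
(Theorem~\ref{thm:entropy}). At the threshold there are two possible behaviours
(Theorem~\ref{thm:window}). If $\theta$ is attained with some $j\ge1$, the laws
are asymptotically singular as soon as $pn^{\theta}$ exceeds a constant. We do
not determine the best such constant. Otherwise, the total variation distance
converges to the distance between two Poisson vectors. This is the case for the
layered model with fixed $q$ (Corollary~\ref{cor:layered}).

Testing against the Erd\H{o}s--R\'enyi model has been much studied when the
latent variable lives on the vertices. For stochastic block models with equal
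expected degrees, the transition occurs at bounded average degree
\cite{mns,bmnn}. For hypergraph block models with balanced communities, it is
located at densities of order $n^{-(k-1)}$ in \cite{ylfs}, which is the closest
predecessor of this work. Heterogeneous degrees are treated in \cite{jkl,nb}. In
our setting, vertex sources alone only produce the exponents $k-1$ and $k-1/2$
(Example~\ref{ex:vertex}). The exponent $3/2$ has a counterpart in the bipartite
block model of \cite{fp}, with sides of sizes $n$ and $n^{2}$. In the dense
regime, the sources of larger sets underlie the hierarchy of quasirandomness
properties of hypergraphs \cite{gowers,chps,towsner}. For several classes of
dense graph models, a short list of subgraphs is known to be optimal among tests
of bounded degree \cite{yzz,bb}. Theorem~\ref{thm:finite} is in the same spirit,
but it concerns all tests. To our knowledge, detection thresholds for general
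sparse models with sources on pairs or larger sets have not been determined
before.

Several of our tools are classical: the expansion of a likelihood ratio in signed
counts, see \cite{kwb}, the exhaustive search test of \cite{bmnn}, the doubling
of hypergraphs used in quasirandomness \cite{gowers,chps}, and small subgraph
conditioning \cite{janson}. The main new steps are an enumeration of the
witnesses of all sizes, by induction on $j$, and the reduction to witnesses of
bounded size.

Section~\ref{sec:witnesses} contains these combinatorial results. In
Section~\ref{sec:detection} we deduce the bounds on the total variation distance
and on the relative entropy. Section~\ref{sec:three} treats $3$-uniform
hypergraphs and the layered model.

\section{Witnesses}
\label{sec:witnesses}

\subsection{Setting}

Fix $k\ge2$. A hypergraph is a finite nonempty set $H$ of subsets of $\N$ of
cardinality $k$, called hyperedges. Its vertex set $V(H)$ is the union of its
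hyperedges, and $v_{H}:=|V(H)|$, $e_{H}:=|H|$.

Let $Z=(U_{\beta})$ be a family of independent random variables, uniform on
$[0,1]$ and indexed by the sets $\beta\subset\N$ with $1\le|\beta|\le k-1$. We
call $U_{\beta}$ a source of order $|\beta|$. For $0\le j\le k-1$, let $\ZZ_{j}$
be the $\sigma$-field generated by the sources of order at most $j$. Thus
$\ZZ_{0}$ is trivial.

\begin{definition}
  A kernel is a bounded measurable function $W\ge0$ of the variables
  $u_{\beta}\in[0,1]$, $\emptyset\ne\beta\subsetneq[k]$, which is invariant under
  the permutations of $[k]$, has integral $1$ and is not almost everywhere
  constant.
\end{definition}

A kernel $W$ is fixed from now on. For a hyperedge $\alpha$ and a hypergraph $H$,
set
\begin{equation*}
  W_{\alpha}:=W(U_{\beta},\ \emptyset\neq\beta\subsetneq\alpha),\qquad
  h_{\alpha}:=W_{\alpha}-1,\qquad
  W_{H}:=\prod_{\alpha\in H}W_{\alpha},\qquad
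  h_{H}:=\prod_{\alpha\in H}h_{\alpha}.
\end{equation*}
Empty products are equal to $1$. Let $n\ge k$ and $0<p\le1/\sup W$. Let
$X=(X_{\alpha},\,\alpha\in\binom{[n]}{k})$ be Bernoulli variables which, given
$Z$, are independent with means $pW_{\alpha}$. We denote by $\PP=\PP_{n,p}$ the
law of $X$ and by $\QQ=\QQ_{n,p}$ the law of $\mathbb{G}^{(k)}(n,p)$. Under both
laws, each hyperedge has probability $p$.

Consider an Aldous--Hoover model without global source, of density $\rho$, which
is not an Erd\H{o}s--R\'enyi model. Its conditional hyperedge probabilities are
$\rho W_{\alpha}$ for some kernel $W$. Keeping each hyperedge independently with
probability $p/\rho$ gives the law $\PP_{n,p}$.

We write $\dtv$ for the total variation distance and $\KL(\PP\,\|\,\QQ)$ for the
relative entropy. Unless otherwise stated, $K$ is a constant depending only on $k$
and $W$, whose value may vary. Since $\sup W>1$, we have $p/(1-p)\le Kp$. For a
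random variable $F$, the notation $F\neq0$ means that $F$ is not almost surely
zero.

\subsection{Exponents}

Let $1\le r\le k$. Join two hyperedges of $H$ when they have at least $r$ common
vertices. The connected components of the resulting graph are the $r$-components
of $H$, and $H$ is $r$-connected if there is only one.

\begin{definition}
  Let $0\le j\le k-1$. A hypergraph $H$ is a $j$-witness if it is
  $(j+1)$-connected and $\E[h_{H}\mid\ZZ_{j}]\ne0$. We set
  \begin{equation}
    \label{eq:theta}
    \theta_{j}:=\sup\Bigl\{\frac{v_{H}-i}{e_{H}}\,:\ j\le i\le k-1,\ H\text{ is an $i$-witness}\Bigr\},
  \end{equation}
  as well as $\theta_{k}:=0$ and $\theta:=\theta_{0}$.
\end{definition}

Being a $j$-witness only depends on the isomorphism type. The $(k-1)$-witnesses
are the hypergraphs with one hyperedge, so that $\theta_{k-1}=1$. A $0$-witness
has at least two hyperedges, because $\E[h_{\alpha}]=0$.

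\begin{lemma}
  \label{lem:basic}
  Let $0\le j\le k-1$.
  \begin{enumerate}
    \item If $H_{1},\dots,H_{s}$ are the $(j+1)$-components of $H$, then
          $\E[h_{H}\mid\ZZ_{j}]=\prod_{l}\E[h_{H_{l}}\mid\ZZ_{j}]$.
    \item If $j\le k-2$, the $(j+2)$-components of a $j$-witness are
          $(j+1)$-witnesses.
    \item Every $j$-witness satisfies $v_{H}\le j+1+\theta_{j+1}e_{H}$.
    \item The supremum in \eqref{eq:theta} is attained. Moreover,
          $\theta_{j+1}\le\theta_{j}\le k-j$ and $\theta\le\theta_{1}+1/2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Two distinct $(j+1)$-components have no source of order larger than $j$ in
  common. Hence the $h_{H_{l}}$ are independent given $\ZZ_{j}$, which is item 1.
  If $\E[h_{H}\mid\ZZ_{j}]\ne0$, then $\E[h_{H}\mid\ZZ_{j+1}]\ne0$, so that item 2
  follows from item 1.

  Item 3 is clear for $j=k-1$. Otherwise, order the $(j+2)$-components $H_{l}$ of
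  $H$ so that each one, except the first, shares at least $j+1$ vertices with an
  earlier one. By item 2,
  \begin{equation*}
    v_{H}\le j+1+\sum_{l}\bigl(v_{H_{l}}-j-1\bigr)\le j+1+\theta_{j+1}e_{H}.
  \end{equation*}
  Thus a $j$-witness satisfies $(v_{H}-j)/e_{H}\le\theta_{j+1}+1/e_{H}$, which
  gives the upper bounds of item 4. We prove that the supremum is attained by
  downward induction on $j$. This is clear if $j=k-1$ or
  $\theta_{j}=\theta_{j+1}$. If $\theta_{j}>\theta_{j+1}$, only finitely many
  isomorphism types of $j$-witnesses have a ratio larger than
  $(\theta_{j}+\theta_{j+1})/2$, and one of them attains $\theta_{j}$.
\end{proof}

\begin{example}[Vertex sources]
  \label{ex:vertex}
  Assume that $\E[h_{\alpha}\mid\ZZ_{1}]\ne0$, as in block models. Then a
  hyperedge is a $1$-witness and $\theta_{1}=k-1$. Let
  $g:=\E[h_{[k]}\mid U_{1}]$. Two hyperedges with one common vertex satisfy
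  $\E[h_{H}]=\E[g^{2}]$. Hence $\theta=k-1/2$ if $g\ne0$. If $g=0$, each hyperedge
  of a $0$-witness has at least two vertices which belong to other hyperedges.
  Order the hyperedges so that each one, except the first, meets an earlier one.
  The last one brings at most $k-2$ new vertices, so that $v_{H}\le(k-1)e_{H}$ and
  $\theta=k-1$.
\end{example}

For $a\ge0$, set $f_{a}(H):=v_{H}-ae_{H}$. When $p=n^{-a}$, the expected number of
copies of $H$ under $\QQ$ is of order $n^{f_{a}(H)}$. The next lemma says that, in
the relevant range of $a$, a witness is no more frequent than any of its parts.

\begin{lemma}
  \label{lem:balanced}
  Let $H$ be a $j$-witness and $a\ge\theta_{j+1}$. Then $f_{a}(S)\ge f_{a}(H)$
  for every nonempty $S\subsetneq H$. The inequality is strict if
  $a>\theta_{j+1}$.
\end{lemma}

\begin{proof}
  We use downward induction on $j$, the case $j=k-1$ being empty. It suffices to
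  enlarge $S$ within $H$ without increasing $f_{a}$, and with a strict decrease if
  $a>\theta_{j+1}$. The $(j+2)$-components $H_{l}$ of $H$ are $(j+1)$-witnesses.
  Hence $f_{a}(H_{l})\le j+1$, and the induction hypothesis applies to them.

  If $\emptyset\ne S\cap H_{l}\ne H_{l}$ for some $l$, then
  \begin{equation*}
    f_{a}(S\cup H_{l})\le f_{a}(S)+f_{a}(H_{l})-f_{a}(S\cap H_{l})\le f_{a}(S).
  \end{equation*}
  Otherwise $S$ is a union of components. Since $H$ is $(j+1)$-connected, another
  component $H_{l}$ shares at least $j+1$ vertices with $S$, and
  \begin{equation*}
    f_{a}(S\cup H_{l})\le f_{a}(S)+f_{a}(H_{l})-(j+1)\le f_{a}(S).
  \end{equation*}
  In both displays, the last inequality is strict if $a>\theta_{j+1}$.
\end{proof}

\subsection{Counting witnesses}

A $j$-witness with $m$ hyperedges has at most $j+\theta_{j}m$ vertices. This alone
does not give a useful count, because the number of isomorphism types of
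hypergraphs with $m$ hyperedges grows faster than exponentially. We use the nested
structure given by item 2 of Lemma~\ref{lem:basic}. For $j=0$ and $\theta=1$, the
following bound is akin to the first moment estimates for cores of random
complexes in \cite{allm}.

\begin{proposition}
  \label{prop:count}
  For $0\le j\le k-1$ and $m\ge1$, the number of $j$-witnesses
  $H\subset\binom{[n]}{k}$ with $m$ hyperedges is at most
  \begin{equation*}
    K^{m}\min\bigl(n^{j+\theta_{j}m},\ n^{j+1+\theta_{j+1}m}\bigr),
  \end{equation*}
  where $K$ only depends on $k$.
\end{proposition}

\begin{proof}
  Say that a hypergraph $T$ folds onto $H$ if some map $V(T)\to V(H)$ induces a
  bijection from $T$ onto $H$. A given $T$ folds onto at most $n^{v_{T}}$
  hypergraphs $H\subset\binom{[n]}{k}$. Hence it suffices to construct families
  $\mathcal{T}_{j}(m)$ and $\mathcal{T}'_{j}(m)$, each of at most $K^{m}$
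  hypergraphs, with the following two properties. Their members have at most
  $j+\theta_{j}m$ and $j+1+\theta_{j+1}m$ vertices respectively. For every
  $j$-witness $H$ with $m$ hyperedges, each of the two families has a member which
  folds onto $H$.

  For $j=k-1$, take one hyperedge if $m=1$, and empty families otherwise. Let
  $j\le k-2$ and $r:=j+1$, and assume that the families $\mathcal{T}_{r}(m)$ have
  been constructed. Fix an order on the hyperedges of each of their members.

  Let $H$ be a $j$-witness with $m$ hyperedges. Its $(r+1)$-components $H_{l}$ are
  $r$-witnesses. With $m_{l}:=e_{H_{l}}$, choose $T_{l}\in\mathcal{T}_{r}(m_{l})$
  and a folding of $T_{l}$ onto $H_{l}$. We glue disjoint copies of the $T_{l}$ by
  a breadth-first search. Start with the list of the hyperedges of $T_{1}$ and scan
  this list. Let $\tau$ be the scanned hyperedge and $\alpha$ its image in $H$. For
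  each component $H_{l}$ not yet used which has a hyperedge $\alpha'$ with
  $|\alpha\cap\alpha'|\ge r$, choose $r$ vertices of $\alpha\cap\alpha'$. Identify
  their preimages in $\tau$ with their preimages in the hyperedge of $T_{l}$ mapped
  to $\alpha'$. Then append the hyperedges of $T_{l}$ to the list.

  Since $H$ is $r$-connected, all the components are eventually used. Only
  vertices with the same image are identified, so that the result is a hypergraph
  $T$ which folds onto $H$. Furthermore,
  \begin{equation*}
    v_{T}=r+\sum_{l}(v_{T_{l}}-r)\le r+\theta_{r}m.
  \end{equation*}
  Number the components in the order of their use. Up to isomorphism, $T$ is
  determined by the following data:
  \begin{itemize}
    \item the sequence $(m_{l})$ and the $T_{l}$, for which there are at most
          $2^{m}K^{m}$ choices;
    \item the number of components attached at each of the $m$ scanned hyperedges,
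          for which there are at most $4^{m}$ choices, since the sum is less than
          $m$;
    \item for each $l\ge2$, a hyperedge of $T_{l}$ and the two ordered $r$-tuples
          which are identified, for which there are at most
          $\prod_{l}m_{l}k^{2k}\le(2k^{2k})^{m}$ choices.
  \end{itemize}
  Let $\mathcal{T}'_{j}(m)$ contain one hypergraph of each type obtained in this
  way.

  If the folding of $T$ onto $H$ is injective, then $v_{T}=v_{H}\le j+\theta_{j}m$
  by the definition of $\theta_{j}$, and we put $T$ in $\mathcal{T}_{j}(m)$.
  Otherwise, we identify two vertices of $T$ with the same image. The resulting
  hypergraph still folds onto $H$, and it has at most
  $j+\theta_{j+1}m\le j+\theta_{j}m$ vertices. We put it in $\mathcal{T}_{j}(m)$.
  Then $|\mathcal{T}_{j}(m)|\le(1+k^{2}m^{2})\,|\mathcal{T}'_{j}(m)|$. The constant
  is enlarged at each of the $k-1$ steps of the induction, by a factor depending
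  only on $k$.
\end{proof}

\subsection{Reduction to small witnesses}

We use two operations which preserve the condition $\E[h_{H}\mid\ZZ_{j}]\ne0$.
Both rest on the following remark.

\begin{lemma}
  \label{lem:diagonal}
  Let $y$ and $\bar y$ be independent random variables with the same law. Let
  $\phi$ and $\psi$ be measurable maps into a separable Hilbert space. If
  $\langle\phi(y),\psi(\bar y)\rangle=0$ almost surely, then
  $\langle\phi(y),\psi(y)\rangle=0$ almost surely.
\end{lemma}

\begin{proof}
  The set of orthogonal pairs is closed, and it has full measure for the product
  of the laws of $\phi(y)$ and $\psi(y)$. Hence it contains the product of their
  supports, to which $(\phi(y),\psi(y))$ belongs almost surely.
\end{proof}

For a nonempty set $L\subset V(H)$, let $H_{L}$ be the set of hyperedges of $H$
which meet $L$. Associate a new vertex with each vertex of $L$. For
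$B\subset H_{L}$, let $\overline{B}$ be obtained from $B$ by replacing the vertices
of $L$ with the new ones.

\begin{lemma}
  \label{lem:operations}
  Assume that $\E[h_{H}\mid\ZZ_{j}]\ne0$. Then $\E[h_{H'}\mid\ZZ_{j}]\ne0$ in each
  of the following cases.
  \begin{enumerate}
    \item (Splitting) $H'=(H\setminus B)\cup\overline{B}$, where $B\subset H_{L}$
          and $|\alpha\cap\alpha'|\le j$ for all $\alpha\in B$ and
          $\alpha'\in H_{L}\setminus B$.
    \item (Doubling) $H'=H_{L}\cup\overline{H_{L}}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Divide the sources $U_{\beta}$, $\beta\subset V(H)$, into four groups. Among those
  with $\beta\cap L=\emptyset$, let $u$ collect the ones of order at most $j$ and
  $w$ the others. Among those with $\beta\cap L\ne\emptyset$, let $y$ collect the
  ones of order at most $j$ and $z$ the others. Let $\bar y$ be the copy of $y$
  carried by the new vertices. For $S\subset H$, let
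  $\phi_{S}(u,y)\in L^{2}(\mathrm{d}w)$ be the function
  $w\mapsto\int h_{S}(u,w,y,z)\dif z$. For $S\subset H$ and $B\subset H_{L}$, the
  sets $S$ and $\overline{B}$ are disjoint, and
  \begin{equation*}
    \E[h_{S\cup\overline{B}}\mid\ZZ_{j}]=\langle\phi_{S}(u,y),\phi_{B}(u,\bar y)\rangle.
  \end{equation*}
  If this vanishes, Lemma~\ref{lem:diagonal}, applied for fixed $u$, gives
  \begin{equation}
    \label{eq:diagonal}
    \langle\phi_{S}(u,y),\phi_{B}(u,y)\rangle=0\quad\text{almost surely}.
  \end{equation}
  In item 1, take $S=H\setminus B$. No coordinate of $z$ enters both $h_{S}$ and
  $h_{B}$. Hence the left-hand side of \eqref{eq:diagonal} is
  $\E[h_{H}\mid\ZZ_{j}]$, a contradiction. In item 2, take $S=B=H_{L}$. Then
  \eqref{eq:diagonal} gives $\phi_{H_{L}}=0$. Since $h_{H\setminus H_{L}}$ does not
  depend on $z$, we again obtain $\E[h_{H}\mid\ZZ_{j}]=0$.
\end{proof}

\begin{theorem}
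  \label{thm:finite}
  For $0\le j\le k-1$, the supremum in \eqref{eq:theta} is attained by a witness
  with $e_{H}\le v_{H}\le2k^{2}$. In particular, $\theta_{j}$ is rational with
  denominator at most $2k^{2}$. For fixed $k$, it takes finitely many values as
  $W$ ranges over all kernels.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:basic}, the supremum is attained by an $i$-witness, and then
  $\theta_{i}=\theta_{j}$. Thus we may assume that $i=j$. Set
  $f:=f_{\theta_{j}}$. Every $j$-witness satisfies $f\le j$. Among the
  $j$-witnesses with $f(H)=j$, choose one with $e_{H}$ minimal. Let $\Gamma$ be the
  graph on $V(H)$ in which two vertices are adjacent if they belong to a common
  hyperedge. We show that $\Gamma$ does not have three pairwise nonadjacent
  vertices.

  First, $H_{\{x\}}$ is $(j+1)$-connected for every vertex $x$. Otherwise, apply
  item 1 of Lemma~\ref{lem:operations} to $L=\{x\}$ and to a $(j+1)$-component $B$
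  of $H_{\{x\}}$. The splitting preserves the size of every intersection of at
  least $j+1$ vertices. It therefore produces a $j$-witness with $e_{H}$ hyperedges
  and $v_{H}+1$ vertices, which is impossible. It follows that $H_{L}$ is
  $(j+1)$-connected whenever $L$ is connected in $\Gamma$.

  Next, let $R_{x}$ be the set of vertices which are distinct from $x$ and not
  adjacent to it. Assume that $R_{x}\ne\emptyset$, and let $R$ be a connected
  component of the graph induced on $R_{x}$. Let $S$ be the set of vertices outside
  $R$ with a neighbour in $R$. All of them are adjacent to $x$. Let $L$ be the
  component of $x$ in $\Gamma-S$. Then $L$ and $R$ are distinct components of
  $\Gamma-S$, and
  \begin{equation*}
    H_{L}\cap H_{R}=\emptyset,\qquad V(H_{L})=L\cup S,\qquad V(H_{R})=R\cup S.
  \end{equation*}
  Let $H'$ and $H''$ be the doubles of $H_{L}$ and $H_{R}$, as in item 2 of
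  Lemma~\ref{lem:operations}. Since $H$ is $(j+1)$-connected and $H_{L}\ne H$, some
  hyperedge of $H_{L}$ has at least $j+1$ vertices outside $L$. It shares them with
  its copy. Hence $H'$ is $(j+1)$-connected, and it is a $j$-witness. The same holds
  for $H''$. By Lemma~\ref{lem:balanced},
  \begin{equation*}
    f(H')+f(H'')=2\bigl(|L|+|R|+|S|\bigr)-2\theta_{j}\bigl(|H_{L}|+|H_{R}|\bigr)
    =2f(H_{L}\cup H_{R})\ge2j.
  \end{equation*}
  Thus $f(H')=f(H'')=j$. By minimality, $2|H_{L}|\ge e_{H}$ and $2|H_{R}|\ge e_{H}$.
  As $H_{L}$ and $H_{R}$ are disjoint,
  \begin{equation}
    \label{eq:halves}
    |H_{L}|=|H_{R}|=e_{H}/2.
  \end{equation}

  If $R_{x}$ had two components, they would together meet all the hyperedges, by
  \eqref{eq:halves}. This is impossible for a hyperedge containing $x$. Hence
  $R=R_{x}$, and $|H_{R_{x}}|=e_{H}/2$ whenever $R_{x}\ne\emptyset$. Now let
  $x'\in R_{x}$. Then $L\subset R_{x'}$, and a comparison of cardinalities gives
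  $H_{R_{x'}}=H_{L}$. Thus $H_{R_{x'}}$ and $H_{R_{x}}$ are disjoint, and so are
  $R_{x'}$ and $R_{x}$. This proves the claim.

  The complement of $\Gamma$ has no triangle. By Mantel's theorem, it has at most
  $v_{H}^{2}/4$ edges. Moreover, $v_{H}=j+\theta_{j}e_{H}\ge e_{H}$. Counting the
  edges of $\Gamma$ gives
  \begin{equation*}
    \frac{v_{H}(v_{H}-2)}{4}\le\binom{k}{2}e_{H}\le\binom{k}{2}v_{H},
  \end{equation*}
  so that $v_{H}\le2k(k-1)+2\le2k^{2}$.
\end{proof}

\section{Detection of the latent variable}
\label{sec:detection}

\subsection{Upper bounds by conditioning}

For $0\le j\le k-1$, set
\begin{equation*}
  S_{j}:=\sum_{H}\Bigl(\frac{p}{1-p}\Bigr)^{e_{H}}\,\E\bigl[\E[h_{H}\mid\ZZ_{j}]^{2}\bigr],
\end{equation*}
where the sum runs over the $j$-witnesses $H\subset\binom{[n]}{k}$. Let $S_{j,m}$
be the contribution of those with $m$ hyperedges. Since $W$ is bounded,
Proposition~\ref{prop:count} gives
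\begin{equation}
  \label{eq:Sjm}
  S_{j,m}\le(Kp)^{m}\min\bigl(n^{j+\theta_{j}m},\ n^{j+1+\theta_{j+1}m}\bigr).
\end{equation}

\begin{proposition}
  \label{prop:upper}
  For $0\le j\le k-1$, one has $\KL(\PP\,\|\,\QQ)\le S_{j}$. Moreover, the density
  $\Lambda$ of $\PP$ with respect to $\QQ$ satisfies
  $\int\Lambda^{2}\dif\QQ\le\exp(S_{0})$.
\end{proposition}

\begin{proof}
  With respect to $\QQ$, the conditional law of $X$ given $Z$ has the density
  $\prod_{\alpha}\bigl(1+h_{\alpha}\frac{x_{\alpha}-p}{1-p}\bigr)$. Hence its
  conditional law given $\ZZ_{j}$ has the density
  \begin{equation}
    \label{eq:chaos}
    \Lambda_{j}(x)=1+\sum_{\emptyset\ne H\subset\binom{[n]}{k}}\E[h_{H}\mid\ZZ_{j}]\prod_{\alpha\in H}\frac{x_{\alpha}-p}{1-p}.
  \end{equation}
  This is a chaos decomposition with coefficients depending on the latent variable,
  as in \cite{dv}. Its terms are orthogonal under $\QQ$. Set
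  $b_{H}:=(p/(1-p))^{e_{H}}\E[h_{H}\mid\ZZ_{j}]^{2}$. A hypergraph is determined by
  its $(j+1)$-components, over which $b_{H}$ factorises by Lemma~\ref{lem:basic}.
  Thus
  \begin{equation*}
    \int\Lambda_{j}^{2}\dif\QQ=1+\sum_{H\ne\emptyset}b_{H}
    \le\prod_{H\ j\text{-witness}}(1+b_{H})
    \le\exp\Bigl(\sum_{H\ j\text{-witness}}b_{H}\Bigr).
  \end{equation*}
  For $j=0$, this is the second assertion. The convexity of the relative entropy and
  Jensen's inequality give
  \begin{equation*}
    \KL(\PP\,\|\,\QQ)\le\E\Bigl[\int\Lambda_{j}\log\Lambda_{j}\dif\QQ\Bigr]
    \le\E\Bigl[\log\int\Lambda_{j}^{2}\dif\QQ\Bigr]\le S_{j}.\qedhere
  \end{equation*}
\end{proof}

\subsection{Lower bounds by counting copies}

We use Talagrand's convex distance inequality \cite[Section~4.1]{talagrand}. Let
$\QQ$ be a product probability on a finite product of copies of $\{0,1\}$. For a
nonempty set $A$ and $t>0$, it states that
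\begin{equation}
  \label{eq:talagrand}
  \QQ(A)\,\QQ\bigl(d(\cdot,A)\ge t\bigr)\le e^{-t^{2}/4},\qquad
  d(x,A):=\sup_{c\ge0,\ \sum c_{\alpha}^{2}\le1}\ \min_{x'\in A}\sum_{\alpha}c_{\alpha}\ind{x_{\alpha}\ne x'_{\alpha}}.
\end{equation}
The power of our tests is governed by the usual parameter of subgraph counts
\cite{jlr,dv},
\begin{equation*}
  \Phi(H):=\min_{\emptyset\ne S\subset H}n^{v_{S}}p^{e_{S}}.
\end{equation*}

\begin{proposition}
  \label{prop:lower}
  Let $H$ be a $j$-witness. There is a constant $K$, depending on $W$ and $H$, such
  that for $n\ge K$ and $\Phi(H)\ge Kn^{j}$,
  \begin{equation*}
    \KL(\PP\,\|\,\QQ)\ge\frac{\Phi(H)}{K}\qquad\text{and}\qquad
    \dtv(\PP,\QQ)\ge1-K\Bigl(\frac1n+\frac{1}{\Phi(H)}\Bigr).
  \end{equation*}
\end{proposition}

\begin{proof}
  Write $\Phi:=\Phi(H)$. We first define the test. Since
  $h_{H}=\sum_{G\subset H}(-1)^{|H\setminus G|}W_{G}$, there is a nonempty
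  $G\subset H$ with $\E[W_{G}-1\mid\ZZ_{j}]\ne0$. We may assume that $V(G)=[v]$. For
  an integer $M$, colour each set $\beta$ with $1\le|\beta|\le j$ by
  $Y_{\beta}:=\lfloor MU_{\beta}\rfloor$. Dyadic boxes generate the Borel
  $\sigma$-field. Hence we can choose $M$ and a colouring $y^{*}$ of these sets
  within $[v]$ such that
  \begin{equation*}
    \delta:=\E\bigl[(W_{G}-1)\ind{Y_{\beta}=y^{*}_{\beta}\text{ for all }\beta\subset[v],\ 1\le|\beta|\le j}\bigr]\ne0.
  \end{equation*}
  For $j=0$, there is only the empty colouring. Set $\varepsilon:=|\delta|/4$.

  Let $\II$ be the set of injections from $[v]$ into $[n]$. For a colouring $y$ of
  the sets $\beta\subset[n]$ with $1\le|\beta|\le j$, let $\II_{y}$ be the set of
  $\iota\in\II$ such that $y_{\iota(\beta)}=y^{*}_{\beta}$ for all $\beta$. There are
  at most $\exp(K_{0}n^{j})$ colourings, with $K_{0}:=j\log M$. Write
  $x_{S}:=\prod_{\alpha\in S}x_{\alpha}$. For $\JJ\subset\II$, set
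  \begin{equation*}
    T_{\JJ}(x):=\frac{1}{|\II|}\sum_{\iota\in\JJ}\bigl(p^{-e_{G}}x_{\iota(G)}-1\bigr).
  \end{equation*}
  The test is the event $B:=\{\max_{y}|T_{\II_{y}}|\ge3\varepsilon\}$.

  We now estimate second moments. Set
  \begin{equation*}
    c_{\alpha}(x):=\frac{p^{-e_{G}}}{|\II|}\sum_{\iota:\ \alpha\in\iota(G)}x_{\iota(G)},\qquad
    \Sigma(x):=\sum_{\alpha}c_{\alpha}(x)^{2}
    =\frac{p^{-2e_{G}}}{|\II|^{2}}\sum_{\iota,\iota'}|\iota(G)\cap\iota'(G)|\,x_{\iota(G)\cup\iota'(G)}.
  \end{equation*}
  For a nonempty $S\subset G$, at most $Kn^{2v-v_{S}}$ pairs satisfy
  $\iota(G)\cap\iota'(G)=\iota(S)$. For such a pair, the expectation of
  $x_{\iota(G)\cup\iota'(G)}$ is at most $Kp^{2e_{G}-e_{S}}$ under $\PP$ and under
  $\QQ$. Hence, under both laws, the expectation of $\Sigma$ is at most $K_{1}/\Phi$
  for some constant $K_{1}$. The event $C:=\{\Sigma\le4K_{1}/\Phi\}$ then has
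  probability at least $3/4$. Under $\QQ$, each $T_{\JJ}$ is centred, and its
  variance is at most $K_{1}/\Phi$.

  Under the joint law of $(Z,X)$, the variable $T_{\II_{Y}}(X)$ is the average over
  $\iota\in\II$ of $\ind{\iota\in\II_{Y}}(p^{-e_{G}}X_{\iota(G)}-1)$. Its mean is
  $\delta$. Two terms are independent if the ranges of $\iota$ and $\iota'$ are
  disjoint. The other pairs are in proportion at most $K/n$. Their covariance is at
  most $K+p^{-2e_{G}}\E[X_{\iota(G)\cup\iota'(G)}]$, which is bounded unless the two
  copies share a hyperedge. Thus the variance is at most $K(1/n+1/\Phi)$, and
  Chebyshev's inequality gives
  \begin{equation}
    \label{eq:power}
    \PP(B)\ge1-K(1/n+1/\Phi).
  \end{equation}

  It remains to bound the probabilities under $\QQ$. For all $x$, $x'$ and $\JJ$,
  \begin{equation*}
    T_{\JJ}(x)-T_{\JJ}(x')\le\sum_{\alpha}c_{\alpha}(x)\ind{x_{\alpha}\ne x'_{\alpha}}.
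  \end{equation*}
  Set $\kappa:=\varepsilon^{2}/(16K_{1})$. By \eqref{eq:talagrand}, for every real
  $s$,
  \begin{equation*}
    \QQ(T_{\JJ}\le s)\ \QQ\bigl(\{T_{\JJ}\ge s+\varepsilon\}\cap C\bigr)\le e^{-\kappa\Phi}.
  \end{equation*}
  For $\Phi$ large enough, $\QQ(\{|T_{\JJ}|\le\varepsilon\}\cap C)\ge1/2$. Taking
  $s=-2\varepsilon$ and $s=\varepsilon$, we obtain
  \begin{equation*}
    \QQ(T_{\JJ}\le-2\varepsilon)\le2e^{-\kappa\Phi}\qquad\text{and}\qquad
    \QQ\bigl(\{T_{\JJ}\ge2\varepsilon\}\cap C\bigr)\le2e^{-\kappa\Phi}.
  \end{equation*}
  We may assume that $\kappa\Phi\ge2K_{0}n^{j}$. A union bound over the colourings
  gives $\QQ(B\cap C)\le4e^{-\kappa\Phi/2}$. By \eqref{eq:power},
  $\PP(B\cap C)\ge1/2$ for $n$ and $\Phi$ large enough. The first assertion follows
  from the data processing inequality
  \begin{equation*}
    \KL(\PP\,\|\,\QQ)\ge\PP(B\cap C)\log\frac{1}{\QQ(B\cap C)}-\log2.
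  \end{equation*}
  Finally, $T_{\II}=T_{\JJ}+T_{\II\setminus\JJ}$. If $T_{\JJ}\ge3\varepsilon$ and
  $T_{\II}\le\varepsilon$, then $T_{\II\setminus\JJ}\le-2\varepsilon$. Hence
  \begin{equation*}
    \QQ(B)\le\QQ(T_{\II}>\varepsilon)+4e^{-\kappa\Phi/2}\le K/\Phi.
  \end{equation*}
  With \eqref{eq:power}, this gives the second assertion.
\end{proof}

\begin{corollary}
  \label{cor:lower}
  Let $0\le j\le k-1$ and $\lambda_{j}:=pn^{\theta_{j}}$. For $n\ge K$ and
  $\lambda_{j}\ge K$,
  \begin{equation*}
    \KL(\PP\,\|\,\QQ)\ge\frac{\lambda_{j}n^{j}}{K}\qquad\text{and}\qquad
    \dtv(\PP,\QQ)\ge1-K\Bigl(\frac1n+\frac{1}{\lambda_{j}n^{j}}\Bigr).
  \end{equation*}
\end{corollary}

\begin{proof}
  Let $H$ be an $i$-witness, $i\ge j$, which attains $\theta_{j}$. By
  Lemma~\ref{lem:balanced}, $f_{\theta_{j}}(S)\ge i$ for every nonempty $S\subset H$.
  Hence, for $\lambda_{j}\ge1$,
  \begin{equation*}
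    \Phi(H)=\min_{S}\,n^{f_{\theta_{j}}(S)}\lambda_{j}^{e_{S}}\ge\lambda_{j}n^{i},
  \end{equation*}
  and Proposition~\ref{prop:lower} applies.
\end{proof}

\subsection{Threshold and relative entropy}

\begin{theorem}[Detection threshold]
  \label{thm:threshold}
  Let $W$ be a kernel. For all $n\ge k$ and $0<p\le1/\sup W$,
  \begin{equation*}
    1-K\Bigl(\frac1n+\frac{1}{pn^{\theta}}\Bigr)\le\dtv(\PP_{n,p},\QQ_{n,p})\le K\sqrt{pn^{\theta}}.
  \end{equation*}
  In particular, as $n\to\infty$, the distance tends to $0$ if $pn^{\theta}\to0$ and
  to $1$ if $pn^{\theta}\to\infty$.
\end{theorem}

\begin{proof}
  If $pn^{\theta}$ is small enough, summing \eqref{eq:Sjm} over $m$ gives
  $S_{0}\le Kpn^{\theta}$. The upper bound then follows from
  Proposition~\ref{prop:upper} and Pinsker's inequality. If $n$ and $pn^{\theta}$ are
  large enough, the lower bound is Corollary~\ref{cor:lower} with $j=0$. In the other
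  cases, the bounds are trivial for $K$ large.
\end{proof}

The other exponents have a similar meaning: the relative entropy crosses the order
$n^{j}$ when $p$ is of order $n^{-\theta_{j}}$.

\begin{theorem}[Relative entropy]
  \label{thm:entropy}
  Let $W$ be a kernel, $0\le j\le k-1$ and $\lambda_{j}:=pn^{\theta_{j}}$.
  \begin{enumerate}
    \item If $\lambda_{j}\le1/K$, then $\KL(\PP\,\|\,\QQ)\le K\lambda_{j}n^{j}$. If
          $\lambda_{j}\ge K$ and $n\ge K$, then
          $\KL(\PP\,\|\,\QQ)\ge\lambda_{j}n^{j}/K$.
    \item Let $p=n^{-a}$, where $a$ is fixed and $\theta_{j+1}<a<\theta_{j}$. Then
          \begin{equation*}
            \gamma:=\max\{v_{H}-ae_{H}\,:\ H\text{ is a $j$-witness}\}
          \end{equation*}
          exists and belongs to $(j,j+1)$. For $n$ large enough, with a constant
          $K_{a}$ depending on $W$ and $a$,
          \begin{equation*}
            n^{\gamma}/K_{a}\le\KL(\PP\,\|\,\QQ)\le K_{a}\,n^{\gamma}.
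          \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  Item 1 follows from Proposition~\ref{prop:upper}, \eqref{eq:Sjm} and
  Corollary~\ref{cor:lower}.

  In item 2, a $j$-witness satisfies $f_{a}(H)\le j+1-(a-\theta_{j+1})e_{H}$ by
  Lemma~\ref{lem:basic}. Hence the maximum exists and $\gamma<j+1$. Since
  $\theta_{j}>\theta_{j+1}$, the value $\theta_{j}$ is attained by a $j$-witness, so
  that $\gamma>j$. By Lemma~\ref{lem:balanced}, a maximiser has $\Phi(H)=n^{\gamma}$.
  Thus Proposition~\ref{prop:lower} gives the lower bound. Choose $m_{0}$ with
  $m_{0}(a-\theta_{j+1})>j+1$. By the second bound in \eqref{eq:Sjm},
  $\sum_{m\ge m_{0}}S_{j,m}$ tends to $0$. The witnesses with fewer than $m_{0}$
  hyperedges fall into finitely many isomorphism types, each of which contributes at
  most $K_{a}n^{\gamma}$ to $S_{j}$. Proposition~\ref{prop:upper} gives the upper
  bound.
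\end{proof}

\subsection{The critical window}

We write $\Poi(\nu)$ for the Poisson law of mean $\nu\ge0$.

\begin{theorem}
  \label{thm:window}
  Let $W$ be a kernel, and assume that $pn^{\theta}\to\lambda\in(0,\infty)$ as
  $n\to\infty$.
  \begin{enumerate}
    \item If $\theta_{1}=\theta$, then $\dtv(\PP,\QQ)\to1$ whenever $\lambda$ exceeds
          a constant depending only on $W$.
    \item If $\theta_{1}<\theta$, the set $\mathcal{H}$ of isomorphism types of
          $0$-witnesses with $v_{H}=\theta e_{H}$ is finite and nonempty. With
          $t_{H}:=\E[h_{H}]$ and $\nu_{H}:=\lambda^{e_{H}}/|\Aut(H)|$,
          \begin{equation*}
            \dtv(\PP,\QQ)\longrightarrow
            \dtv\Bigl(\bigotimes_{H\in\mathcal{H}}\Poi\bigl((1+t_{H})\nu_{H}\bigr),\ \bigotimes_{H\in\mathcal{H}}\Poi(\nu_{H})\Bigr),
          \end{equation*}
          and this limit belongs to $(0,1)$ for every $\lambda$.
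  \end{enumerate}
\end{theorem}

\begin{proof}
  Item 1 is Corollary~\ref{cor:lower} with $j=1$. Assume that $\theta_{1}<\theta$ and
  set $f:=f_{\theta}$. By items 3 and 4 of Lemma~\ref{lem:basic}, $\mathcal{H}$ is
  finite and nonempty. Let $H\in\mathcal{H}$. By Lemma~\ref{lem:balanced}, every
  nonempty $S\subsetneq H$ has $f(S)>0$ and is therefore not a $0$-witness. By item 1
  of Lemma~\ref{lem:basic}, $\E[h_{S}]=0$ for all these $S$. Hence
  $\E[W_{H}]=1+t_{H}$.

  Let $N=(N_{H},\,H\in\mathcal{H})$ be the vector of the numbers of copies. We find its
  limit by the usual argument for strictly balanced graphs \cite[Chapter~3]{jlr}. A
  joint factorial moment of $N$, of orders $(r_{H})$, is a sum over tuples of distinct
  copies. Under $\PP$, the contribution of the vertex disjoint tuples tends to
  $\prod_{H}((1+t_{H})\nu_{H})^{r_{H}}$. In any other tuple, order the copies
  $H^{1},H^{2},\dots$ so that the first two share a vertex. Adding $H^{l}$ to the union
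  $F$ of the previous copies decreases $f$ by
  \begin{equation*}
    |V(F)\cap V(H^{l})|-\theta\,|F\cap H^{l}|.
  \end{equation*}
  This is nonnegative by Lemma~\ref{lem:balanced}, and positive for $l=2$ since
  $H^{2}\not\subset H^{1}$. Thus the union of the tuple has $f<0$, and these tuples
  contribute $o(1)$. The same computation holds under $\QQ$ with $t_{H}$ replaced by
  $0$. Hence the law of $N$ converges under $\PP$ and $\QQ$ to the two product laws of
  the statement, which we denote by $\pi'$ and $\pi$ respectively.

  We conclude by small subgraph conditioning \cite{janson}. Let $\ell$ be the density
  of $\pi'$ with respect to $\pi$. Then
  $\int\ell^{2}\dif\pi=\exp(\sum_{H\in\mathcal{H}}\nu_{H}t_{H}^{2})$. Choose $m_{0}$
  with $m_{0}(\theta-\theta_{1})>1$. By \eqref{eq:Sjm}, $\sum_{m\ge m_{0}}S_{0,m}$
  tends to $0$. The contribution to $S_{0}$ of a fixed isomorphism type $H$ tends to
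  $\nu_{H}t_{H}^{2}$ if $H\in\mathcal{H}$, and to $0$ otherwise. By
  Proposition~\ref{prop:upper},
  \begin{equation*}
    \limsup_{n\to\infty}\int\Lambda^{2}\dif\QQ\le\int\ell^{2}\dif\pi.
  \end{equation*}
  Let $A$ be a finite set of values of $N$ and $\ell_{A}:=\ell\,\mathbf{1}_{A}$. Both
  $\int\ell_{A}(N)\dif\PP$ and $\int\ell_{A}(N)^{2}\dif\QQ$ tend to
  $\int_{A}\ell^{2}\dif\pi$. Expanding the square, we get
  \begin{equation*}
    \limsup_{n\to\infty}\int\bigl(\Lambda-\ell_{A}(N)\bigr)^{2}\dif\QQ\le\int_{A^{c}}\ell^{2}\dif\pi,
  \end{equation*}
  which is arbitrarily small for $A$ large. Hence $\int|\Lambda-1|\dif\QQ$ tends to
  $\int|\ell-1|\dif\pi$, which is the stated convergence. The laws $\pi'$ and $\pi$ are
  distinct and both charge the zero vector, so that the limit belongs to $(0,1)$.
\end{proof}

\section{Application to 3-uniform hypergraphs}
\label{sec:three}

\subsection{The six exponents}

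Let $k=3$. We write sets of vertices without braces, and $h:=h_{123}$. Set
\begin{gather*}
  g_{1}:=\E[h\mid U_{1}],\qquad
  g_{2}:=\E[h\mid U_{1},U_{2},U_{3}],\qquad
  g_{3}:=\E[h\mid U_{1},U_{2},U_{12}],\\
  g_{4}:=\E[h\mid U_{1},U_{2},U_{3},U_{12}],\qquad
  g_{5}:=\E[h\mid U_{1},U_{2},U_{3},U_{12},U_{13}],
\end{gather*}
and $\tau:=\E[h_{123}h_{124}h_{134}]$. For the examples, let $s_{\beta}$ and
$s'_{\beta}$ be the independent uniform signs given by the first two binary digits of
$U_{\beta}$. Set $m(s):=s_{12}s_{13}+s_{12}s_{23}+s_{13}s_{23}$.

\begin{theorem}
  \label{thm:six}
  Let $W$ be a kernel with $k=3$. The exponents $\theta$ and $\theta_{1}$ are given by
  the first line of the following table whose condition holds. Each line occurs.
  \begin{center}
    \renewcommand{\arraystretch}{1.2}
    \begin{tabular}{clccl}
      Line & Condition   & $\theta$ & $\theta_{1}$ & Example of $h$                                  \\
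      \hline
      1    & $g_{1}\ne0$ & $5/2$    & $2$          & $(s_{1}+s_{2}+s_{3})/3$                         \\
      2    & $g_{2}\ne0$ & $2$      & $2$          & $s_{1}s_{2}s_{3}$                               \\
      3    & $g_{3}\ne0$ & $2$      & $3/2$        & $(s_{12}+s_{13}+s_{23})/3$                      \\
      4    & $g_{4}\ne0$ & $3/2$    & $3/2$        & $(s_{1}s_{23}+s_{2}s_{13}+s_{3}s_{12})/3$       \\
      5    & $\tau\ne0$  & $4/3$    & $1$          & $m(s)$                                          \\
      6    & $g_{5}\ne0$ & $5/4$    & $1$          & $(m(s)-m(s'))/4$                                \\
      7    & otherwise   & $1$      & $1$          & $s_{12}s_{13}s_{23}$
    \end{tabular}
  \end{center}
\end{theorem}

\begin{proof}
  Lines 1 and 2 are Example~\ref{ex:vertex}. From now on $g_{2}=0$, so that every
  $0$-witness or $1$-witness has at least two hyperedges. The degree of a vertex is the
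  number of hyperedges containing it. Call a pair shared if it lies in at least two
  hyperedges. We use the following remark throughout. Let $\alpha$ be a hyperedge of a
  $j$-witness. Then the integral of $h_{\alpha}$ over the sources of order larger than
  $j$ which enter no other hyperedge is not zero.

  Assume that $g_{4}\ne0$, which holds in lines 3 and 4. A $1$-witness has
  $v_{H}\le2+e_{H}$ by Lemma~\ref{lem:basic}, hence $\theta_{1}\le3/2$. For
  $H=\{123,124\}$,
  \begin{equation*}
    \E[h_{H}\mid\ZZ_{1}]=\int_{0}^{1}g_{4}(U_{1},U_{2},U_{3},w)\,g_{4}(U_{1},U_{2},U_{4},w)\dif w
    \qquad\text{and}\qquad\E[h_{H}]=\E[g_{3}^{2}].
  \end{equation*}
  The first quantity is not zero by Lemma~\ref{lem:diagonal}, so that
  $\theta_{1}=3/2$. If $g_{3}\ne0$, then $H$ is a $0$-witness, and
  $2\le\theta\le\theta_{1}+1/2=2$. If $g_{3}=0$, a $0$-witness has no vertex of degree
  $1$. Then $2v_{H}\le3e_{H}$ and $\theta=3/2$.

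  Assume now that $g_{4}=0$. Each hyperedge of a $0$-witness or of a $1$-witness has at
  least two shared pairs. In particular, there is no vertex of degree $1$. Order the
  hyperedges of a $1$-witness so that each one, except the first, shares a pair with an
  earlier one. The last one brings no new vertex, hence $v_{H}\le e_{H}+1$. Thus
  $\theta_{1}=1$. By Lemma~\ref{lem:basic}, a $0$-witness then satisfies
  \begin{equation*}
    v_{H}/e_{H}\le1+1/e_{H}.
  \end{equation*}
  Two shared pairs of a hyperedge lie in two different other hyperedges, so that
  $e_{H}\ge3$. If $e_{H}=3$, any two of the hyperedges share a pair, and no pair is
  common to all three. Hence $H$ is isomorphic to $\{123,124,134\}$. It follows that
  $\theta=4/3$ if $\tau\ne0$, and $\theta\le5/4$ if $\tau=0$.

  For fixed $u_{1}$, the function $g_{5}$ is symmetric in $(u_{2},u_{12})$ and
  $(u_{3},u_{13})$. It defines a self-adjoint Hilbert--Schmidt operator $A_{u_{1}}$ on
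  $L^{2}([0,1]^{2})$. Let $H=\{123,134,145,125\}$. Integrating first the sources of the
  pairs which do not contain $1$, we obtain
  \begin{equation*}
    \tau=\E[\tr A_{U_{1}}^{3}]\qquad\text{and}\qquad\E[h_{H}]=\E[\tr A_{U_{1}}^{4}].
  \end{equation*}
  The second quantity is positive if $g_{5}\ne0$, which gives line 6. If $g_{5}=0$, all
  the pairs of the hyperedges of a $0$-witness are shared. Then every vertex has degree
  at least $3$, so that $v_{H}\le e_{H}$ and $\theta=1$.

  Each example satisfies $h\ge-1$ and $\E[h]=0$. Its conditional expectations are
  obtained by deleting the monomials which involve an integrated source. In line 5,
  $g_{5}=s_{12}s_{13}$ and $\tau=1$. In line 6, the nonzero eigenvalues of $A_{u_{1}}$
  are $1/4$ and $-1/4$, so that $\tau=0$. The other cases are immediate.
\end{proof}

By Theorem~\ref{thm:window}, lines 1, 3, 5 and 6 have a Poisson critical window. In
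lines 2, 4 and 7, the laws become singular at a constant multiple of $n^{-\theta}$.

\subsection{Hypergraphs built on a latent graph}

We first return to the layered model of \cite{dv}.

\begin{corollary}
  \label{cor:layered}
  Let $q\in(0,1)$ be fixed and $n^{2}p_{n}\to\lambda\in[0,\infty]$. The total variation
  distance between the laws of $\mathbb{T}^{(3)}(n,q,p_{n})$ and
  $\mathbb{G}^{(3)}(n,p_{n}q^{3})$ converges to
  \begin{equation*}
    \dtv\bigl(\Poi(\lambda^{2}q^{5}/4),\ \Poi(\lambda^{2}q^{6}/4)\bigr)
  \end{equation*}
  if $\lambda<\infty$, and to $1$ if $\lambda=\infty$.
\end{corollary}

\begin{proof}
  The layered model has the law $\PP_{n,p}$ with $p=p_{n}q^{3}$ and
  $W=q^{-3}\ind{u_{12},u_{13},u_{23}\le q}$. This kernel belongs to line 3 of
  Theorem~\ref{thm:six}. Thus Theorem~\ref{thm:threshold} covers $\lambda=0$ and
  $\lambda=\infty$. In Theorem~\ref{thm:window}, a member of $\mathcal{H}$ satisfies
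  $2e_{H}=v_{H}\le1+3e_{H}/2$. Hence $\mathcal{H}$ reduces to $H=\{123,124\}$, for which
  $|\Aut(H)|=4$ and $1+t_{H}=1/q$.
\end{proof}

\begin{example}[A jump of the relative entropy]
  For $h=m(s)$, the hyperedges are sampled among the monochromatic triangles of a
  uniform random $2$-colouring of the pairs. Every $0$-witness has $e_{H}\ge3$ and
  $v_{H}\le e_{H}+1$. By Theorem~\ref{thm:entropy}, the relative entropy is of order
  $n^{4-3a}$ for $p=n^{-a}$ and $1<a<4/3$. Moreover, $\theta_{1}=\theta_{2}=1$. Hence,
  for $n$ large, the relative entropy is at most $n$ if $p\le1/(Kn)$, and at least
  $n^{2}$ if $p\ge K/n$.
\end{example}

Finally, counts of hypergraphs of bounded size do not always reach the threshold, even
when there are no vertex sources.

\begin{example}[The witnesses with $j\ge1$ are needed]
  Let $h=\cos\bigl(2\pi(U_{12}+U_{13}+U_{23})\bigr)$, which belongs to line 7. Write each
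  cosine as a sum of two exponentials. Then $2^{e_{H}}\E[h_{H}]$ is the number of ways to
  give signs to the hyperedges of $H$ so that each pair lies in as many positive as
  negative hyperedges. For such signs, each vertex also lies in as many positive as
  negative hyperedges. Its degree is not $2$, since the two hyperedges would coincide.
  Hence $\E[h_{H}]\ne0$ implies $4v_{H}\le3e_{H}$.

  Let $p=n^{-a}$ with $3/4<a<1$, and fix an integer $d$. By \eqref{eq:chaos} with $j=0$
  and the Cauchy--Schwarz inequality, every polynomial $F$ of degree at most $d$ in the
  hyperedge indicators satisfies
  \begin{equation*}
    \Bigl(\int F\dif\PP-\int F\dif\QQ\Bigr)^{2}
    \le\var_{\QQ}[F]\sum_{1\le e_{H}\le d}\Bigl(\frac{p}{1-p}\Bigr)^{e_{H}}\E[h_{H}]^{2}
    \le K_{d}\,n^{3/4-a}\var_{\QQ}[F].
  \end{equation*}
  Thus the mean of such a statistic moves by a vanishing fraction of its standard
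  deviation. Nevertheless, $\dtv(\PP,\QQ)\to1$ by Theorem~\ref{thm:threshold}.
\end{example}

\end{document}
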